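# On prior-independent undecidability of sequential social learning with many states

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the classical herding model with two states, the signal distribution alone determines whether individuals eventually take the correct action, whatever the full-support prior. A recent literature seeks a comparable criterion, in terms of information and preferences, for more states. We show that no general algorithmic criterion exists. To every two-counter program we attach an environment with eighteen states, finitely many actions, and conditionally iid signals whose densities are positive and piecewise polynomial. If the program halts, individuals learn from every full-support prior. If it does not, they learn from no full-support prior. Even among such environments that learn from every full-support prior, the time to learn at the uniform prior has no computable bound.

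The proof makes the public belief about unlikely states carry out a computation that recovers from any starting point. We also give a positive result. With finitely many signals and no payoff ties, the public belief settles within an explicit, uniform time from all but a small set of priors.

## 1 Introduction

Individuals who act in turn, and who see what their predecessors did, may all end up making the same mistake (Banerjee, 1992; Bikhchandani et al., 1992). Two questions organize the study of this model. Which environments lead to the correct action? And how long does it take to get there?

With two states, both have answers in terms of primitives. Smith and Sørensen (2000) show that learning occurs exactly when private beliefs are unbounded. The prior plays no role as long as it has full support. Kavaler (2019) asks for more: a time, computed from a few parameters of the information structure, by which individuals have learned with high probability.

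With more states, only partial answers are known. Kartik et al. (2024) characterize learning from *all* priors, including those that rule out some states. When their condition fails, some prior is a trap, but a society that starts with full support need never fall into it. Chen (2026) shows that learning can depend on the full-support prior, and gives a condition under which it fails from every such prior. One might hope that dependence on the prior is the only obstacle, so that environments that always learn can at least be told apart from those that never do.

We show that they cannot. The two classes cannot be separated by any algorithm, and within the first class no computable function of the environment bounds the time to learn. The behavioral assumptions are the classical ones. Individuals are Bayesian, share their preferences and see all earlier actions. Signals are conditionally iid, and none rules out a state.

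### 1.1 Results

Theorem 1 turns a program into an eighteen-state environment with rational payoffs and piecewise polynomial signal densities. Learning occurs from all full-support priors if the program halts, and from none otherwise.

The environment has a compromise action that is wrong in every state. During a herd on this action, three states remain likely and fifteen become ever less likely. The relative probabilities of the fifteen keep moving, because each individual who joins the herd reveals that she did not receive certain rare signals. We make this motion execute the program.

Two further steps remove the prior from the problem. If the program halts, every such herd is eventually broken, even one that starts from beliefs encoding no legitimate computation. If it does not halt, six actions can take any full-support belief to the start of an endless computation.

Theorem 2 gives a setting in which uniform bounds survive with any finite number of states. Suppose there are finitely many signals and no two actions have the same payoff in any state. Then, outside a fraction $\eta$ of priors, the public belief settles to precision $\epsilon$, with probability $1-\epsilon$, within $C\log(1/\epsilon\eta)$ periods.

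### 1.2 Related literature

For two states, Hann-Caruthers et al. (2018) study the speed of learning, and Rosenberg and Vieille (2019) give an integral test for a finite expected number of mistakes. The question of a uniform bound comes from Kavaler (2019), who approaches it through the active supermartingales of Fudenberg and Levine (1992). Our Theorem 2 uses Fudenberg and Levine's idea of counting informative periods.

For many states, Arieli and Mueller-Frank (2021) show that totally unbounded beliefs suffice for learning. Kartik et al. (2024) weaken this to excludability and leave the speed of learning open. Chen (2026) introduces the necessary conditions of escapability and pairwise escapability. These yield a complete, prior-independent characterization under monotone likelihood ratios and interval optimality. Theorem 1 shows that no checkable characterization of this kind extends to all finite state spaces.

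Hązła et al. (2019, 2021) prove that Bayesian decisions in networks are computationally hard. Here each individual's problem is elementary, and the difficulty lies in the long-run outcome.

Our construction borrows two ideas from the theory of computation. Asarin et al. (1995) simulate machines by flows with piecewise constant velocity. Restarting a computation with a growing budget is a device from the study of mortality problems (Hooper, 1966; Blondel et al., 2001).

## 2 Model

Nature draws a state $\theta$ from a finite set $\Theta$ according to a prior $\mu$. Individuals $t=1,2,\dots$ choose actions $a_t$ from a finite set $A$ and receive $u(a_t,\theta)$. Each state has a unique optimal action, called *correct*.

*Private information*: Individual $t$ sees $a_1,\dots,a_{t-1}$ and a signal in $S$. Given $\theta$, signals are iid with density $f_\theta$. The tuple $(\Theta,A,u,S,f)$ is the *environment*. The prior is not part of it.

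*Public belief*: The weight of $\theta$ after $t$ actions is $w_t(\theta)=\mu(\theta)P(a_1,\dots,a_t\mid\theta)$. The public belief $\pi_t$ is $w_t$ normalized. Only the ray of a weight vector matters for behavior.

*Choices*: We identify an action with the linear form $a(w)=\sum_\theta u(a,\theta)w_\theta$, and write $\circ$ for the coordinatewise product. With signal $s$, individual $t+1$ maximizes $a(w_t\circ f(s))$. Equilibria differ only in how ties are broken, and all our results hold in every equilibrium.

*Cascade beliefs*: A belief $\pi$ is a cascade belief for $a$ if $a$ is optimal at $\pi\circ f(s)$ for almost every $s$.

### 2.1 Asymptotic learning

The *time to learn* $T\in\{0,1,\dots,\infty\}$ is the supremum of the periods with an incorrect action. *Learning occurs from $\mu$* if $T<\infty$ almost surely. The following facts are standard (Smith and Sørensen, 2000; Arieli and Mueller-Frank, 2021).

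**Lemma 1.** *Almost surely, $a_t$ is optimal at $\pi_t$ for every $t$, and $\pi_t$ converges to a cascade belief $\pi_\infty$.*

*Proof.* The vector $w_t$ is an integral of vectors at which $a_t$ is optimal, which gives the first claim. Let $V=\max_a a$ and $I(\pi)=\int V(\pi\circ f(s))\,ds-V(\pi)\ge0$. The first claim gives $E V(\pi_{t+1})=EV(\pi_t)+EI(\pi_t)$, so $\sum_t EI(\pi_t)<\infty$. The bounded martingale $\pi_t$ converges and $I$ is continuous. Hence $I(\pi_\infty)=0$. ∎

## 3 Uniform estimation and its limits

Questions of decidability are meaningful only for environments with a simple finite description.

**Definition 1.** An environment is *polynomial* if its payoffs are rational, $S$ is a finite disjoint union of open unit cubes, and on each cube every $f_\theta$ is a strictly positive polynomial of degree at most two with rational coefficients.

**Theorem 1.** *An algorithm assigns to each two-counter program $M$ a polynomial environment $\mathcal E_M$ with eighteen states and the following properties. Let $N_M\le\infty$ be the running time of $M$ from zero counters.*

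*(a) If $N_M<\infty$, learning occurs from every full-support prior.*

*(b) If $N_M=\infty$, learning fails from every full-support prior.*

*(c) For all priors in a neighborhood of the uniform prior, with probability greater than $1/7$ the first $N_M$ individuals all take an incorrect action.*

The environment is constructed in Section 5 and the theorem is proved in Appendix B. In words, these environments obey the same all-or-nothing law as the two-state model, but deciding which side one is on amounts to deciding whether $M$ halts. That problem is undecidable (Minsky, 1967).

**Corollary 1.** *No algorithm decides whether a polynomial environment with eighteen states learns from all full-support priors, from some, from almost all, or from the uniform prior. This remains so under the promise that the outcome is the same for all full-support priors.*

**Corollary 2.** *There is no computable function $K$, defined on all polynomial environments with eighteen states, such that $P(T\le K(\mathcal E))\ge 6/7$ at the uniform prior whenever $\mathcal E$ learns from all full-support priors.*

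*Proof.* By (a) and (c), every halting program would satisfy $N_M\le K(\mathcal E_M)$. Running $M$ for that long would decide whether it halts. ∎

The restriction to full support makes all the difference. By Kartik et al. (2024, Theorem 1), learning occurs from all priors if and only if, at every cascade belief, one action is optimal in all states of the support. For a polynomial environment this is a first-order statement about real numbers, and hence decidable (Tarski, 1951). Discarding the priors on the boundary of the simplex thus turns a decidable question into an undecidable one.

Our second theorem concerns finite signal spaces, where zero probabilities are allowed. Write $F_\theta(B)$ for the probability of $B\subseteq S$ in state $\theta$.

**Theorem 2.** *Let $S$ be finite and let $p,\Delta,\rho\in(0,1)$. Suppose that*

- *every nonzero $f_\theta(s)$ is at least $p$;*
- *every nonzero $|F_\theta(B)-F_{\theta'}(B)|$ is at least $\Delta$;*
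- *$\rho\le|u(a,\theta)-u(a',\theta)|\le1$ for all $\theta$ and all $a\ne a'$.*

*There is a computable constant $C=C(|\Theta|,|A|,|S|,p,\Delta,\rho)$ with the following property. For $\epsilon,\eta\in(0,1/2)$ and $K=\lceil C\log(1/\epsilon\eta)\rceil$, all priors outside a set of normalized Lebesgue measure at most $\eta$ satisfy*
$$P\big(\|\pi_t-\pi_\infty\|_1\le\epsilon\text{ for all }t\ge K\big)\ge1-\epsilon .$$
*If learning occurs from such a prior, then also $P(T\le K)\ge1-\epsilon$.*

In words, from a typical prior these environments quickly learn whatever they will ever learn. The proof is in Appendix C.

## 4 A characterization of halting

We first isolate the dynamics that a herd will carry out. Write $x^+=\max\{x,0\}$.

**Definition 2.** A *gate system* consists of an integer $D\ge2$, numbers $\kappa,\alpha_0>0$, and finitely many *gates* $\tau=(\phi_\tau,u_\tau,v_\tau)$, all with rational data. Here:

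- $\phi_\tau$ is an affine function on $\mathbb R^4\times\mathbb R^6$, and one $\phi_\tau$ is a constant at least $2\kappa$;
- the $u_\tau$ are distinct unit vectors in $\mathbb R^4$;
- $v_\tau\in\mathbb Z^6$.

The *domain* of the system is
$$\mathcal B=\Big\{(y,\xi):\ |y_i|\le2D\ \ (1\le i\le4),\quad \xi\ge0,\quad \textstyle\sum_{j=0}^5\xi_j\le\frac54\Big\}.$$

**Definition 3.** An *orbit* is a finite or infinite sequence $(y_t,r_t)\in\mathbb R^4\times\mathbb R^6$ with the following property. Put $\xi_t=e^{-r_t}$ coordinatewise. For every $t$ that has a successor, $(y_t,\xi_t)\in\mathcal B$ and
$$y_{t+1}=y_t+h_t\sum_\tau\tilde\phi_{\tau,t}^+\,u_\tau,\qquad r_{t+1}=r_t+\alpha h_t\sum_\tau\tilde\phi_{\tau,t}^+\,v_\tau. \tag{1}$$
Here $\alpha\in(0,\alpha_0]$ is fixed, $h_t\in(0,1]$, and $|\tilde\phi_{\tau,t}-\phi_\tau(y_t,\xi_t)|\le\kappa$. The orbit is *eternal* if $\sum_t h_t=\infty$.

In words, each gate pushes in its own direction whenever a noisy affine test is positive. The vector $y$ will hold the current instruction, and $r$ the memory.

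**Proposition 1.** *From a two-counter program $M$ one can compute a gate system, a rational point $(y^*,r^*)$ and a rational $\sigma>0$ such that:*

*(a) If $M$ halts, there is no eternal orbit.*

*(b) Every orbit that starts within $\sigma$ of $(y^*,r^*)$ in each coordinate satisfies $\max_i|y_{t,i}|\le D-1$ and $\sum_j\xi_{t,j}\le11/10$ for all $t\le N_M$.*

The proof is in Appendix A. Part (a) allows any starting point, which is why Theorem 1(a) allows any full-support prior.

## 5 The environment

Fix the gate system of Proposition 1. We choose rational constants $\zeta$ (small), $L$ (large) and $\delta$ (small), in that order.

*States*: There are three *principal* states $1,2,3$, with total weight $w_P=w_1+w_2+w_3$. There are fifteen *auxiliary* states: $o$, the states $(i,\pm)$ for $1\le i\le4$, and the states $[j]$ for $0\le j\le5$. Let $x$ be their total weight and $\nu$ the conditional belief on them.

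*Coordinates*: Define $Y,Z,\xi$ by
$$w_{i,\pm}=w_o\big(1\pm\delta Y_i+\tfrac12\delta^2Z_i\big),\qquad w_{[j]}=w_o\,\xi_j .$$
Any affine function of $(Y,Z,\xi)$, multiplied by $w_o$, is a linear form in the auxiliary weights. We also use the logarithmic coordinates
$$y_i(w)=\frac1{2\delta}\log\frac{w_{i,+}}{w_{i,-}},\qquad Q_i(w)=\log\frac{w_{i,+}w_{i,-}}{w_o^2},\qquad r_j(w)=-\log\xi_j .$$

*Safe region*: Write the seventeen inequalities
$$\pm Y_i\le D,\qquad \pm Z_i\le2D^2,\qquad \textstyle\sum_j\xi_j\le\frac65$$
as $\Lambda_k(w)\le0$, with $\Lambda_k$ linear. They define a compact set $\mathcal R$ of beliefs $\nu$, on which $\nu_o>0$. Replacing the three bounds by $2D$, $3D^2$ and $5/4$ defines a neighborhood $\mathcal R^+$ of $\mathcal R$.

*Gate forms*: For each gate, define a vector $p(\tau)$ on the auxiliary states and a linear form $\Psi_\tau$ by
$$p_o(\tau)=1,\qquad p_{i,\pm}(\tau)=1\mp\delta Lu_{\tau,i},\qquad p_{[j]}(\tau)=1+\delta v_{\tau,j},$$
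$$\Psi_\tau(w)=w_o\Big[\phi_\tau(Y+Lu_\tau,\xi)-\zeta\Big(\sum_iZ_i+2L\langle u_\tau,Y\rangle+2L^2\Big)\Big].$$
Multiplying $w$ by $p(\tau')$ replaces $Y_i$ by $Y_i-Lu_{\tau',i}(1+\delta^2Z_i/2)$, replaces $Z_i$ by $Z_i-2Lu_{\tau',i}Y_i$, and replaces $\xi_j$ by $\xi_j(1+\delta v_{\tau',j})$. Hence on $\mathcal R^+$, with $d=u_\tau-u_{\tau'}$,
$$\frac{\Psi_\tau(w\circ p(\tau'))}{w_o}=\phi_\tau(Y+Ld,\xi)-\zeta\Big(\sum_iZ_i+2L\langle d,Y\rangle+L^2|d|^2\Big)+O(\delta).$$
Also $y(w)=Y+O(\delta)$ there.

Take $\zeta$ with $12D^2\zeta\le\kappa/4$. If $\tau'\ne\tau$, the term $-\zeta L^2|d|^2$ dominates for large $L$. So we can fix $L$, and then $\delta$, such that on $\mathcal R^+$
$$\Psi_\tau(w\circ p(\tau'))<0\ \ (\tau'\ne\tau),\qquad \Big|\frac{\Psi_\tau(w\circ p(\tau))}{w_o}-\phi_\tau(y(w),\xi)\Big|\le\frac\kappa2. \tag{2}$$
We also take $\delta$ so small that:

- $\alpha:=\delta/L\le\alpha_0$, and all $p_\theta(\tau)$ lie in $[1/2,3/2]$;
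- on $\mathcal R^+$, $w_o/2\le w_{i,\pm}\le2w_o$ and $|y_i(w)-Y_i|\le1/2$;
- the following implication holds:

$$\max_i|y_i(w)|\le D-\tfrac12,\quad \max_i|Q_i(w)|\le\delta^2,\quad \textstyle\sum_j\xi_j\le\frac65\quad\Longrightarrow\quad\nu\in\mathcal R. \tag{3}$$

The last requirement can be met because $w_{i,\pm}=w_o\exp(\pm\delta y_i+Q_i/2)$, so that $Y_i=y_i+O(\delta)$ and $Z_i=y_i^2+Q_i/\delta^2+O(\delta)$.

*Signals*: The densities are $\gamma$ times the entries of the table below. Here $z\in(0,1)$, and $s=(s_0,(s_\theta)_{\theta\text{ auxiliary}})\in(0,1)^{16}$. We set $q^k_\theta=4$ if the coefficient of $w_\theta$ in $\Lambda_k$ is positive, and $q^k_\theta=1$ otherwise.

| Cube | Principal states | Auxiliary state $\theta$ |
|---|---|---|
| gate $\tau$ | $z$ | $p_\theta(\tau)$ |
| exclusion $g\in\{1,2,3\}$ | $z^2$ in state $g$, and $1$ in the other two | $1$ |
| alarm $k\in\{1,\dots,17\}$ | $z^2$ in state $3$, and $1$ in states $1,2$ | $q^k_\theta$ |
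| free | $s_0^2$ | $s_0s_\theta$ |

One more cube, called *blank*, carries the remaining mass with constant densities. The rational $\gamma>0$ is so small that these lie in $[0.99,1]$.

*Actions*: The *compromise* $c$ pays zero in every state. The *basic* actions are

- (A1) $\ w_g-2(w_P-w_g)$, for $g=1,2,3$;
- (A2) $\ \Psi_\tau(w)-w_P$, for each gate $\tau$;
- (A3) $\ \Lambda_k(w/q^k)-w_3$, for each $k$, with coordinatewise division;
- (A4) $\ C_0\big(w_\theta-20\sum_{\theta'\ne\theta}w_{\theta'}\big)$, for each state $\theta$.

The constant $C_0$ exceeds twice every coefficient in (A1)–(A3).

There are also *reporting* actions. They depend on a number $\beta>0$ and a finite list of *comparisons* $(\theta,\theta',\lambda)$ with rational $\lambda>0$. Both are fixed in Appendix B.4, and the list contains $(\theta,\theta',1)$ for all $\theta\ne\theta'$. A reporting action selects an action $b$ from (A1)–(A3) and, for each comparison, one of the two losses $w_\theta$ and $\lambda w_{\theta'}$. It pays $2b(w)$ minus $\beta$ times the sum of the selected losses.

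Three facts hold whatever the list and $\beta$ may be.

1. The unique correct action in state $\theta$ is its action in (A4). In particular, $c$ is always incorrect.
2. An optimal reporting action selects a weakly smaller loss in every comparison.
3. If all basic actions are negative at $w$, then $c$ is uniquely optimal. If one is positive, $c$ is not optimal.

## 6 Concluding remarks

With eighteen states, no algorithm can tell from preferences and information whether a society learns, even when the full-support prior is irrelevant. Nor is there a computable bound on the time to learn. Checkable characterizations must therefore restrict the environment, as Chen (2026) does, or change the question, as Kartik et al. (2024) do by admitting priors without full support.

The environments of Theorem 1 are special. Their numbers of actions and signal cubes grow with the program. They also contain payoff ties between incorrect actions: for example, the actions (A3) tie with $c$ in states 1 and 2. We make no claim about generic payoffs or perturbed signal distributions. We do not know the smallest number of states for which Corollary 1 holds.

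# APPENDIX

## A Proof of Proposition 1

### A.1 A program that forgets its starting point

A counter program acts on integer counters. Each instruction increments a counter, decrements one, branches on whether one is positive, or halts. Minsky's machines are a special case. The running time counts the non-halting instructions executed.

Given $M$, with counters $n_1,n_2$, let $M^*$ be the following program with four counters.

1. For $j=1,2$: increment $n_j$ while $n_j\le0$, and then decrement it while $n_j>0$.
2. Increment $n_4$. Then, while $n_4>0$, decrement $n_4$ and increment $n_3$.
3. Run $M$ from its first instruction, and halt if it halts. Before each instruction of $M$, return to line 1 if $n_3\le0$; otherwise decrement $n_3$ and increment $n_4$.

From any instruction and any counter values, $M^*$ either halts or reaches the start of line 1. Each full round after that resets $n_1,n_2$ to zero and raises $n_3+n_4$ by one. It enters line 3 with $n_4\le0$, so the budget $n_3$ at that point tends to infinity over the rounds.

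Thus, if $M$ halts, $M^*$ halts from *every* configuration. From line 1 and zero counters, $M^*$ executes at least $N_M$ instructions.

### A.2 Registers

We replace the counters by real registers $r_0,\dots,r_5$, and the instructions by chains of *modes*. A mode $q$ has a velocity $v_q\in\mathbb Z^6$, and it *drains* register $j$ if $v_{q,j}<0$. The registers move along $v_q$ until a drained register $j$ is exhausted. Then a successor mode $q[j]$ takes over. Let $e_0,\dots,e_5$ be the standard basis.

Two consecutive modes with velocities $e_5-e_i$ and $ke_i-e_5$ multiply $r_i$ by $k$. Each non-halting instruction of $M^*$ multiplies $r_0,\dots,r_4$ in turn by factors $k_0,\dots,k_4$, as follows.

- To increment $n_j$, use $k_j=4$ and all other factors $2$.
- To decrement $n_j$, use $k_j=2$ and all other factors $4$.
- To test $n_j$, first run a *race* with velocity $v=e_5-2e_0-3e_j$. Exhaustion of $r_0$ selects the branch $n_j>0$, and exhaustion of $r_j$ selects the other. Each branch has its own modes. It undoes the race with velocity $-v$, and then uses all factors $2$.

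A halting instruction is a *halting mode* with velocity $-e_0$. By convention it drains nothing and has no successor. Note that $q[j]$ never drains $j$.

A *step* is a transition $(q,r)\to(q[j],r')$ with
$$|r_j'|\le\sigma\qquad\text{and}\qquad\|r'-r-\lambda v_q\|_\infty\le\sigma\ \text{ for some }\lambda\ge0 .$$
Let $q^*$ be the first mode of $M^*$, and let $r^*=(100,100,100,100,100,0)$.

**Lemma 2.** *There is an absolute rational constant $\sigma\in(0,1/100)$ such that:*

*(a) If $M$ halts, there is no infinite sequence of consecutive steps each of which ends with all registers but the exhausted one at least $1$.*

*(b) Suppose consecutive steps start in $q^*$ within $\sigma$ of $r^*$, and each ends with all registers at least $-1$. Then they follow the run of $M^*$ from zero counters, and each ends with all registers but the exhausted one at least $10$.*

*Proof.* The constants in $O(\cdot)$ are absolute in this proof. An instruction has at most twelve steps. If it starts with $|r_5|\le\sigma$, it ends with $|r_5|\le\sigma$ and replaces each $r_i$, $i\le4$, by $r_i'=k_ir_i+O(\sigma)$. For small $\sigma$, a register $r_i\ge1$ therefore grows by a factor of at least $3/2$ per instruction. So the errors $\log_2(r_i'/k_ir_i)$, summed in absolute value from a given instruction onward, total $O(\sigma/r_i)$.

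(a) Suppose such a sequence exists, and observe it at the starts of instructions after the first step. Put $\ell_j=\log_2(2r_j/3r_0)$. Adding all future errors to $\ell_j$ gives
$$\bar\ell_j=\ell_j+O\big(\sigma/\min\{r_0,r_j\}\big).$$
The number $\bar\ell_j$ changes by exactly $+1$ at an increment of $n_j$, by $-1$ at a decrement, and not at all otherwise.

During a race, $2r_j-3r_0$ changes by $O(\sigma)$. At the start of the race it is therefore at least $1$ if $r_0$ is the one exhausted, and at most $-1$ if $r_j$ is. In both cases $|\ell_j|\ge1/(3\min\{r_0,r_j\})$, so for small $\sigma$ the numbers $\ell_j$ and $\bar\ell_j$ have the same sign. The integers $n_j=\lceil\bar\ell_j\rceil$ then form an infinite run of $M^*$, contrary to A.1.

(b) By induction, at the start of each instruction $r_0,\dots,r_4\ge99$, and $r_j/r_0$ is within one percent of $2^{n_j}$. In a race, the wrong outcome would push a register below $-1$. The right outcome leaves both $r_5$ and the surviving register above $25$. The bound for the other modes is immediate. ∎

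### A.3 The gates

Assign to the modes distinct integer points $z_q\in\mathbb R^3$ on a dilate of the curve $(t,t^2,t^3)$. These points are in convex position, and no four are coplanar. Choose the dilation so large that:

- any two disjoint sets, each a point $z_q$ or a segment between two such points, are at distance at least $10$;
- there are rational affine functions $g_q$ with $g_q\ge1$ within distance $4$ of $z_q$, and $g_q\le-1$ within distance $4$ of every other $z_{q'}$.

Take an integer $D\ge2+\max_q|z_q|$. Write $y=(\bar y,y_4)$ with $\bar y\in\mathbb R^3$, and put $y^*=(z_{q^*},0)$.

The segment from $z_q$ to $z_{q[j]}$ is called a *$j$-edge*. Since $q[j]$ does not drain $j$, two distinct $j$-edges are either disjoint or share their terminal point. Let $G(\rho,\lambda)$ be the set of points of $\mathcal B$ at which one of the following holds:

- $\bar y$ is within $\rho$ of some $z_q$;
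- for some $j$, $\xi_j\ge\lambda$ and $\bar y$ is within $\rho$ of a $j$-edge.

We define a *target* $P$ on $G(2,0.7)$. Let $\chi$ rise linearly from $0$ to $1$ on $[1-\sigma/4,1]$, and let $\chi'$ do so on $[2,3]$. Both are constant on either side of these intervals. If $|\bar y-z_q|\le2$, set
$$P=z_q+\sum_{j\text{ drained by }q}\chi(\xi_j)\,(z_{q[j]}-z_q).$$
If $\xi_j\ge0.7$ and $\bar y$ is within $2$ of the $j$-edge from $z_q$, let $\ell$ be the scalar projection of $\bar y-z_q$ on that edge, and set
$$P=z_q+\max\{\chi(\xi_j),\chi'(\ell)\}\,(z_{q[j]}-z_q).$$
These formulas agree wherever two of them apply. Indeed, at most one $\xi_j$ is at least $0.7$ in $\mathcal B$, the mode $q[j]$ does not drain $j$, and $\ell<3$ implies $|\bar y-z_q|\le4$. So $P$ is continuous.

Prescribe the following velocities:

- $P-\bar y$ for $\bar y$, on $G(2,0.7)$;
- $-y_4$ for $y_4$, on $G(1,0.9)$;
- $-1$ for $y_4$, on the closure of $\mathcal B\setminus G(2,0.8)$.

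The last two sets are closed and disjoint. By Tietze's theorem the prescriptions extend to a continuous field on $\mathcal B$.

Positive parts of affine functions span a dense subspace of $C(\mathcal B)$ (Leshno et al., 1993). Hence some sum $\sum_\tau\phi_\tau^+u_\tau$ is within $1/10$ of the prescribed velocities. After a small perturbation its data are rational and the $u_\tau$ are distinct unit vectors. The prescriptions are semialgebraic, so such a sum can be found by enumerating candidates and checking each with Tarski's procedure. Give these gates $v_\tau=0$.

Add one gate with function $\kappa_0g_q(\bar y)$ and $v_\tau=v_q$ for each mode $q$. Add one more with the constant function $\kappa_0$ and $v_\tau=0$. Give them new unit vectors. Choose $\kappa_0$, and then $\kappa\le\kappa_0/2$, so small that the velocity $\sum_\tau\tilde\phi_\tau^+u_\tau$ in (1) is always within $1/4$ of the prescriptions.

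Call $\sum h_t$ the *clock time*. Choose $\alpha_0$ so small that no register moves by more than $\sigma/2$ in clock time $1+\log 3D$.

### A.4 The orbits

Two facts follow from the construction.

- While the orbit is in $G(2,0.7)$, $\bar y_{t+1}$ is a convex combination of $\bar y_t$ and a point within $1/4$ of $P$.
- While $|\bar y-z_q|\le4$, the registers move exactly along $v_q$, at a rate of at least $\alpha\kappa_0/2$ per unit of clock time.

Let $\rho\in\{1,2\}$. We describe two situations, for as long as the orbit continues.

*Waiting*: Suppose $|\bar y-z_q|\le\rho$. Then $P=z_q$ until some drained register $j$ has $\chi(\xi_j)>0$. Up to that time $\bar y$ stays within $\rho$ of $z_q$, and the registers move along $v_q$. If $q$ is not a halting mode, that time comes in finite clock time. If $q$ is a halting mode, $r_0$ falls until the orbit leaves $\mathcal B$.

*Crossing*: Suppose $\xi_j\ge0.8$ and $\bar y$ is within $\rho$ of the $j$-edge from $z_q$. The target lies on the edge, so $\bar y$ stays within $\rho$ of it. While $\ell<3$, the registers move along $v_q$ and $\xi_j$ increases. So in finite clock time either $\xi_j\ge1$ or $\ell\ge3$.

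From then on $P=z_{q[j]}$, as long as $\xi_j\ge0.7$. This is because $\xi_j\ge1$ persists until $\ell\ge3$, and $\ell\ge3$ persists by convexity. The quantity $(|\bar y-z_{q[j]}|-1/4)^+$ now shrinks by a factor of at most $1-h_t$ per period. Within clock time $1+\log3D$, the orbit therefore *arrives* at $q[j]$, meaning that $|\bar y-z_{q[j]}|\le1$.

During this last phase the registers move by at most $\sigma/2$, so $\xi_j\ge0.7$ does hold throughout. On arrival, every register drained by $q[j]$ has $\xi\le0.55$.

Now consider the wait and crossing that follow an arrival. The registers move exactly along the mode's velocity until some drained register lies in $[-\sigma/2,\sigma/2]$, and then move by at most $\sigma/2$. Hence consecutive arrivals are related by a step in the sense of A.2.

*Proof of (a).* An eternal orbit must visit $G(2,0.8)$, since otherwise $y_4\to-\infty$. From then on it alternately waits and crosses, and it never arrives at a halting mode. Its arrivals give an infinite sequence of steps. At the end of each, the exhausted register has $\xi_j\ge0.99$. Every other register then has $\xi_i\le0.26$, so $r_i\ge1$. If $M$ halts, this contradicts Lemma 2(a).

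*Proof of (b).* The orbit starts by waiting at $q^*$ with $\rho=1$. It therefore remains in $G(1,0.9)$, which gives $|\bar y|\le D-1$ and $|y_4|\le1/2$. By Lemma 2(b) its arrivals follow the run of $M^*$, so it needs at least $N_M$ periods to arrive at a halting mode.

Between arrivals, $r$ stays within $\sigma$ of a segment. This segment runs from the value of $r$ at the last arrival, along $v_q$, to the first point where a drained register vanishes. By Lemma 2(b), each endpoint has one coordinate at least $-\sigma$ and the others at least $10$. Convexity gives $\sum_j\xi_j\le e^{\sigma}(e^\sigma+5e^{-10})<11/10$. ∎

## B Proof of Theorem 1

An individual *leaves* if she does not choose $c$. A weight vector is *balanced* if $1/2\le w_P\le1$ and $w_g\le3w_{g'}$ for all principal $g,g'$. The constants in $O(\cdot)$ below can be computed from the data of Section 5. They do not depend on the reporting actions.

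### B.1 One period of a herd

**Lemma 3.** *There is a neighborhood $\mathcal R'\subseteq\mathcal R^+$ of $\mathcal R$ such that the following hold whenever $w$ is balanced and $x$ is small enough.*

*(a) In each auxiliary state, the probability of leaving is $O(x)$ on the gate cubes and $O(x^2)$ on the free cube. In the three principal states, the probability of leaving on these cubes is the same, and is $O(x^2)$.*

*(b) Let $\nu\in\mathcal R'$ and $\tilde\phi_\tau=\Psi_\tau(w\circ p(\tau))/w_o$. Up to a null set, an individual with signal $z$ in gate cube $\tau$ leaves exactly when $z<w_o\tilde\phi_\tau^+/w_P$.*

*Proof.* Every basic action is negative, and bounded away from zero, on the principal part of a balanced vector. So leaving requires $z=O(x)$ on a gate cube, and $s_0=O(x)$ on the free cube. Integrating the densities gives (a).

For (b), the actions (A1) and (A4) are negative on gate cubes when $\nu\in\mathcal R^+$. By (2), so are the actions (A2) of the other gates.

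For (A3), split $\Lambda_k=\Lambda_k^{\rm pos}-\Lambda_k^{\rm neg}$ according to the signs of its coefficients. On $\mathcal R$ we have $\Lambda_k^{\rm pos}\le\Lambda_k^{\rm neg}$. We also have $\Lambda_k^{\rm neg}>0$ there, because $o$ or some $(i,\pm)$ has a negative coefficient. Therefore
$$\Lambda_k\big(w\circ p(\tau)/q^k\big)\le\tfrac38\Lambda_k^{\rm pos}(w)-\tfrac12\Lambda_k^{\rm neg}(w)<0$$
on $\mathcal R$, and hence on a neighborhood $\mathcal R'$.

The only remaining basic action has value $\gamma(w_o\tilde\phi_\tau-zw_P)$. ∎

Let $e$ be the largest probability, over states, of leaving on an exclusion, alarm or blank cube. Suppose that Lemma 3(b) applies, that $e$ is small, and that $c$ is observed. Then the logarithm of each auxiliary weight changes by
$$-\frac{\gamma w_o}{w_P}\sum_\tau\tilde\phi_\tau^+p_\theta(\tau)+O(x^2+e).$$
With $h=\gamma Lw_o/w_P$, the changes in $y(w)$, $r(w)$ and $Q_i(w)$ are, respectively,
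$$h\sum_\tau\tilde\phi_\tau^+u_\tau+O(x^2+e),\qquad \alpha h\sum_\tau\tilde\phi_\tau^+v_\tau+O(x^2+e),\qquad O(x^2+e). \tag{4}$$
On $\mathcal R^+$ we have $x/20\le w_o\le x$, and the constant gate has $\tilde\phi_\tau\ge\kappa$. Hence $h$ is comparable to $x$, and
$$x_t^2=O(x_t-x_{t+1}). \tag{5}$$

The *shadow* of a herd from time $t_0$ is the sequence that starts at $(y(w_{t_0}),r(w_{t_0}))$ and moves by the main terms in (4). It stays within $O\big(\sum_{t\ge t_0}(x_t^2+e_t)\big)$ of $(y(w_t),r(w_t))$. Inequality (2) uses only half of the tolerance $\kappa$. So when this sum is small enough, the shadow is an orbit for as long as it remains in $\mathcal B$.

### B.2 If $M$ halts, learning occurs from every full-support prior

**Lemma 4.** *A cascade belief that is not a point mass is supported on $\{1,2,3\}$ and satisfies $\pi_g\le2\pi_{g'}$ for all principal $g,g'$.*

*Proof.* Let $\pi$ be such a belief, for the action $a$. By continuity, $a$ is optimal at $\pi$ and at every limit of posteriors.

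Take any two states in the support. The exclusion cubes and the free cube provide a limit of posteriors that gives the first weight zero and the second positive weight. This rules out reporting actions, by the comparisons $(\theta,\theta',1)$. It also rules out (A4).

The remaining actions are optimal at no point mass. If an auxiliary state were in the support, the free cube would produce its point mass as a limit. If only two principal states were in the support, an exclusion cube would produce a point mass. So the support is $\{1,2,3\}$.

The actions (A2) and (A3) are then negative at $\pi$, and action $g$ of (A1) is negative once $g$ is excluded. Hence $a=c$. Applying (A1) for $g$, after excluding the state other than $g$ and $g'$, gives $\pi_g\le2\pi_{g'}$. ∎

Let $M$ halt and let $\mu$ have full support. When $\pi_\infty$ is a point mass, it is almost surely the mass on the true state, and $T<\infty$ by Lemma 1. Suppose, for a contradiction, that with positive probability $\pi_\infty$ is as in Lemma 4.

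At such a belief $c$ is uniquely optimal, so by Lemma 1 all late actions equal $c$. There are only countably many action sequences that are eventually $c$. One of them therefore has positive probability and a limit as in Lemma 4. Fix it.

Along this sequence the principal weights have positive limits, while $x_t>0$ tends to zero. After multiplying all weights by a constant, $w_t$ is balanced for all large $t$. We consider only such $t$, and derive three facts.

First, $\sum_te_t<\infty$. The probabilities of leaving are summable in each principal state, because its weight has a positive limit. On the exclusion, alarm and blank cubes, every density is at most $4(f_1+f_2+f_3)$.

Second, $\sum_tx_t=\infty$. Otherwise Lemma 3(a) would make the probabilities of leaving summable in the auxiliary states too, and $x_t$ would not tend to zero.

Third, $\sum_tx_t\,d(\nu_t)<\infty$, where $d(\nu)=\max_k\Lambda_k(\nu)^+$. On alarm cube $k$, action $k$ of (A3) has value $\gamma(x_t\Lambda_k(\nu_t)-z^2w_3)$. For large $t$, the probability of leaving in state 1 is therefore at least $\gamma\sqrt{x_td(\nu_t)}\ge\gamma x_td(\nu_t)$.

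These facts imply $d(\nu_t)\to0$. The second and third give $\liminf d(\nu_t)=0$. Suppose that $\limsup d(\nu_t)>2b>0$. Then there are infinitely many disjoint intervals over which $d(\nu_t)$ descends from above $2b$ to its first value below $b$. By Lemma 3(a), $|d(\nu_{t+1})-d(\nu_t)|=O(x_t+e_t)$. By the first fact, $\sum x_t$ over each late interval is bounded away from zero. This contradicts the third fact.

So $\nu_t$ approaches $\mathcal R$. For large $t$, (4) and (5) apply, and $\sum_tx_t^2<\infty$. The shadow from a sufficiently late time stays arbitrarily close to $(y(w_t),r(w_t))$, and hence stays in $\mathcal B$. It is an orbit, and it is eternal because $\sum_tx_t=\infty$. This contradicts Proposition 1(a).

### B.3 A herd that lasts as long as the program

For $x_*>0$, let $\mathcal U$ be the open cone of positive vectors $w$ such that:

- $w_1/w_2$ and $w_1/w_3$ lie in $(5/4,3/2)$, and $x<x_*w_P$;
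- $(y(w),r(w))$ differs from $(y^*,r^*)$ by less than $\sigma$ in each coordinate;
- $|Q_i(w)|<\delta^2/2$ for all $i$.

**Lemma 5.** *One can compute $x_*>0$ such that, from any public belief in $\mathcal U$ and in each principal state, the next $N_M$ individuals all choose $c$ with probability at least $9/10$.*

*Proof.* Start at time $0$ with $w_P=1$. We show by induction on $t\le N_M$ that, along the herd, $\nu_t\in\mathcal R$, the principal ratios are unchanged, and $w_P\ge9/10$. At $t=0$ this follows from (3). Suppose it holds up to some $t<N_M$.

In those periods nobody leaves on an exclusion, alarm or blank cube. On these cubes:

- The actions (A1) and (A4) are negative, because the principal ratios are below $3/2$ and at most one principal state is discounted.
- The actions (A2) are negative, because $x$ is small.
- The actions (A3) are negative for the same reason on cubes that do not discount state 3.
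- On a cube that discounts state 3, the auxiliary entries form a vector $q$ with values in $[1,4]$. Then $\Lambda_k(w\circ q/q^k)\le\Lambda_k(w)\le0$, so (A3) is negative there too.

Hence $e=0$ up to time $t$. By (5), the sum of $x^2$ over these periods is $O(x_*)$. By Lemma 3(a), the principal ratios are unchanged at $t+1$, and $w_P\ge1-O(x_*)$.

For small $x_*$ the shadow is an orbit up to $t+1$, so it satisfies the bounds of Proposition 1(b). It lies within $O(x_*)$ of the true coordinates, and each $Q_i$ has moved by $O(x_*)$. By (3), $\nu_{t+1}\in\mathcal R$ when $x_*$ is small. This completes the induction.

In each principal state, the probability of the herd up to time $t$ equals the value of $w_P$ at time $t$. ∎

### B.4 Every full-support prior can reach $\mathcal U$

A *window* is a cone of positive vectors defined by finitely many inequalities $w_\theta<\lambda w_{\theta'}$ with rational $\lambda>0$.

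Fix a rational $w^*\in\mathcal U$ with principal part $(4/3,1,1)$. Let $W_1$ be a small window around the vector obtained from $w^*$ by changing its principal part to $m=(5,1,1)$. Take it so small that replacing $w_1$ by $\frac23(w_2+w_3)$ maps $W_1$ into $\mathcal U$. Let
$$W_0=\{w:\ 0.99<w_\theta/w_o<1.01\text{ for auxiliary }\theta,\quad w_g<w_o/100\text{ for principal }g\}.$$
We also use finitely many windows obtained from $W_0$ by confining one principal ratio to a short interval. They are specified in steps 2–4 below. Put the defining inequalities of all these windows on the list of comparisons.

On $W_1$, the first action of (A1) exceeds a fixed positive multiple of the total weight. On $W_0$, the same holds for the action $\frac14\sum_jw_{[j]}-\frac65w_o-w_3$ of (A3). The actions (A4) are negative on both. So we can fix a rational $\beta>0$ so small that only reporting actions are optimal on $W_0\cup W_1$.

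This gives a steering principle. Suppose the posterior falls in one of our windows with positive probability. Then some reporting action is chosen with positive probability at such posteriors. Wherever this action is chosen, the posterior satisfies the window's inequalities weakly. So after it is observed, the public belief lies in the window.

Starting from any full-support belief, each of the following six steps has positive probability.

*Step 1.* The free cube rescales the auxiliary weights by arbitrary positive factors relative to the principal ones. Steer the belief into $W_0$. Let $k$ be a principal state of least weight, and let $i,j$ be the other two.

*Steps 2–4.* Staying in $W_0$, steer $w_i/w_k$ close to $m_i/10$. Then steer $w_j/w_k$ close to $m_j/10$. Then steer $w_k/w_i$ close to $m_k/m_i$.

Each of these steps must cut a ratio to about half its current value or less. The exclusion cube of the state in the numerator can do so. The only signals that can do so lie in cubes that discount that state, and they leave the ratio of the other two principal weights unchanged. With short enough intervals, the principal ratios end as close to those of $m$ as $W_1$ requires.

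*Step 5.* Use the free cube to steer the belief into $W_1$.

*Step 6.* The first action of (A1) is now positive at every signal outside exclusion cube 1. On that cube, all other basic actions are negative. So $c$ is chosen exactly when $z<\bar z$, where $\bar z^2w_1=2(w_2+w_3)$. Observing $c$ multiplies $w_1$ by $\gamma\bar z^3/3$, and every other weight by $\gamma\bar z$. Up to scale, this replaces $w_1$ by $\frac23(w_2+w_3)$. The belief is now in $\mathcal U$.

### B.5 Conclusion

Part (a) was proved in B.2. If $N_M=\infty$, then B.4 and Lemma 5 give, from every full-support prior, a positive probability of an endless herd on the incorrect action $c$. This proves (b).

To obtain (c), let $\mathcal E_M$ be the environment with payoffs $w^*_\theta\,u(a,\theta)$. The correct actions are unchanged. Given the state, behavior in $\mathcal E_M$ from the prior $\mu$ is the same as behavior in the original environment from $\mu\circ w^*$. So (a) and (b) carry over.

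For $\mu$ near the uniform prior, $\mu\circ w^*\in\mathcal U$ and the principal states have probability near $3/18$. Since $\frac3{18}\cdot\frac9{10}>\frac17$, Lemma 5 gives (c).

All constants were computed from the text of $M$, without knowing whether it halts. ∎

## C Proof of Theorem 2

The notation in this appendix is local. Put $n=|\Theta|$ and $\epsilon_0=\min\{\epsilon,\rho\}/2$. For an integer $K$, put
$$\gamma=\frac{\eta}{n|S||A|^2(K+1)^{2^{|S|}}},\qquad g=\frac{\epsilon_0\gamma p\rho}{5n}.$$
We have $\log(1/g)=O(\log(1/\epsilon\eta)+\log(K+1))$. So we can compute $C$ such that $K=\lceil C\log(1/\epsilon\eta)\rceil$ satisfies
$$n^2g^{-n}(1-\Delta^2/2)^{K/n^2-1}\le\epsilon_0. \tag{6}$$

*Most priors avoid near-ties*: Consider the vectors
$$k_\theta=f_\theta(s)\big(u(a,\theta)-u(a',\theta)\big)\prod_{i=1}^tF_\theta(B_i),\qquad t\le K,\quad a\ne a',\quad s\in S,\quad B_i\subseteq S .$$
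There are at most $|S||A|^2(K+1)^{2^{|S|}}$ of them. Call $\mu$ *regular* if each of them satisfies
$$\Big|\sum_\theta\mu_\theta k_\theta\Big|\ge\gamma\max_\theta\mu_\theta|k_\theta|.$$

A uniformly drawn prior is proportional to a vector of independent standard exponentials $E_\theta$. Fix $k$ and $\theta$, and condition on the other exponentials. The event $|\sum_{\theta'}E_{\theta'}k_{\theta'}|<\gamma E_\theta|k_\theta|$ confines $\log E_\theta$ to an interval of length $\log\frac{1+\gamma}{1-\gamma}$. The density of $\log E_\theta$ is at most $1/e$, so this event has probability at most $\gamma$. By a union bound, the irregular priors have measure at most $\eta$.

Fix a regular prior. By induction, none of the first $K$ individuals is indifferent at a signal of positive probability. Each of them therefore acts according to a partition of $S$.

*An uninformative period comes soon*: Call a time $t<K$ *active* if some two states, both of $\pi_t$-probability at least $g^n$, give different distributions to $a_{t+1}$.

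For a pair $\theta,\theta'$, let $X_t=\sqrt{\pi_t(\theta)\pi_t(\theta')}$. The conditional expectation of $X_{t+1}$ is $X_t$ times the Hellinger affinity of the two distributions of $a_{t+1}$. If these distributions differ, their total variation distance is at least $\Delta$, so the affinity is at most $1-\Delta^2/2$. Let $J_t$ count the times before $t$ at which they differ. Then $X_t(1-\Delta^2/2)^{-J_t}$, $t\le K$, is a nonnegative supermartingale that starts at or below $1$.

Suppose all $K$ times are active. Then some pair accounts for at least $K/n^2$ of them. At the last of these, $X_t\ge g^n$ and $J_t\ge K/n^2-1$. By the maximal inequality and (6), the probability of this is at most $\epsilon_0$.

*After that period the belief barely moves*: Let $t<K$ be the first time that is not active. The most likely state has probability above $g$. So one of the $n$ intervals $[g^{i+1},g^i)$, $1\le i\le n$, contains no $\pi_t(\theta)$. Call a state *heavy* if $\pi_t(\theta)\ge g^i$, and *light* otherwise. Put $b=\gamma p\rho g^i$.

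From time $t$ on, the total probability of the light states is a martingale. It starts at or below $ng^{i+1}=\epsilon_0b/5$. With conditional probability at least $1-\epsilon_0$ it therefore never exceeds $b/5$. We claim that on this event the ratios among heavy states never change.

Let $s$ be a signal that is possible in some heavy state, and let $a\ne a'$. By regularity,
$$|(a-a')(\pi_t\circ f(s))|\ge b .$$
So the heavy states contribute at least $4b/5$ in absolute value to this expression, with the same sign as the whole.

Consider a later time at which the heavy ratios are still unchanged. The heavy contribution then has the same sign and absolute value at least $2b/5$. The light contribution is at most $b/5$ in absolute value. So $s$ leads to the same action as it did at time $t$. Since $t$ was not active, each action has the same probability in all heavy states. The ratios are thus preserved for one more period, and the claim follows by induction.

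On this event, any two beliefs from time $t$ onward differ by at most $2b/5\le\epsilon_0$ in $\|\cdot\|_1$. The exceptional events have total probability at most $2\epsilon_0\le\epsilon$. This proves the first assertion.

Finally, suppose learning occurs. The correct action $a^*$ is then the limit of the observed actions, so $\pi_\infty$ is supported on states where $a^*$ is correct. On the event above, for every $t'\ge K$ and $a\ne a^*$,
$$(a^*-a)(\pi_{t'})\ge\rho-\epsilon_0>0 .$$
By Lemma 1, $a_{t'}=a^*$. Hence $T\le K$. ∎
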